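# Online Network Construction, Treewidth, and the Power of the Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the online problem, posed by Angluin, Aspnes and Reyzin in [2], of building a network under connectivity constraints. Subsets of a set of $n$ vertices arrive one at a time, each must be made to induce a connected subgraph, and every edge costs 1. They gave tight bounds for constraints that can be satisfied by a star or a path. First, we treat constraints that can be satisfied by an unknown graph of treewidth $k$. For every fixed $k\ge 2$, we prove that the optimal competitive ratio against an adaptive adversary is $n^{1-1/k+o(1)}$. Then we turn to oblivious adversaries, against which we give an $O(k^2\log^3 n)$-competitive algorithm. Finally, we show that on general graphs every randomized algorithm has competitive ratio $n^{1-o(1)}$, even against an oblivious adversary. Placing a clique on every constraint is therefore nearly optimal, and a polynomial dependence on treewidth is necessary.

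**Keywords** online algorithms · subgraph constraints · connectivity · treewidth

## 1 Introduction

A network designer serves many overlapping groups of users, and each group must be able to pass messages using only its own members as relays. The groups might be the subscribers to the topics of a news service, or the people reached by successive outbreaks of a disease. They appear one at a time, and a link cannot be removed once it is built. In hindsight a sparse network may have served them all, and the designer wants to build few more links than that network has.

Two questions arise. The first is how much it helps to know that the hindsight network has a simple shape, without knowing the network itself. The second is how much it helps if the groups are fixed in advance, rather than chosen in response to the designer's links. We answer both questions in terms of treewidth.

### 1.1 Past Work

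Korach and Stern [13] solve the offline problem when a tree satisfies all the constraints, and Chockler et al. [6] study the general offline problem in the design of overlay networks.

In [2] Angluin, Aspnes and Reyzin introduce the online problem. For uniform costs, they prove that the competitive ratio is $\Theta(\log n)$ for stars and for paths. For general graphs they prove an $O(n)$ upper bound and an $\Omega(\sqrt n)$ lower bound against an adaptive adversary. They also give an $O(n^{2/3}\log^{2/3}n)$ upper bound against an oblivious adversary who presents polynomially many constraints. They ask for better general bounds, and note that their methods for stars and paths do not readily extend.

Huang, Janardhanan and Reyzin [11] study ordered constraints. For $r$ constraints and an oblivious adversary, they give an $O((\log r+\log n)\log n)$ upper bound and an $\Omega(\log n)$ lower bound. Jansson, Levcopoulos and Lingas [12] give algorithms for constraints of bounded size. We know of no earlier bounds in terms of treewidth.

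A separate line of work proves unconditional lower bounds for randomized online algorithms. Doron-Arad and Naor [8] prove an $\Omega(\sqrt m)$ bound for Online Set Cover with $m$ sets, and Levin [14] obtains a nearly tight bound for a wide range of parameters. Hoppenworth et al. [10] prove an $\exp(\Omega(\sqrt{\log n}))$ bound for Online Directed Steiner Network.

Our lower bound for general graphs takes from [10] the plan of revealing a hidden polynomial one point at a time and imposing constraints along the lines through that point. It takes from [8, 14] the use of exponentially large batches of constraints, and from [14] the use of a random coloring. Our fractional algorithm combines separator and two-hop labels [7, 9] with multiplicative updates [1] and the exponential prices of online mixed packing and covering [3].

### 1.2 Preliminaries

In the **Online Uniform Cost Network Construction** problem, the algorithm is given a set $V$ of $n$ vertices and maintains a graph $G$ on $V$, initially empty. In each round it receives a **constraint** $S\subseteq V$ and must add edges until the induced subgraph $G[S]$ is connected. OPT is the least number of edges in a graph that satisfies all the constraints. An algorithm is **$c$-competitive** if it builds at most $c\cdot\mathrm{OPT}$ edges, in expectation if it is randomized.

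An **adaptive** adversary sees everything the algorithm has done before choosing the next constraint. An **oblivious** adversary fixes the sequence in advance.

We say that the **underlying graph has treewidth at most $k$** if some graph $H$ of treewidth at most $k$ satisfies all the constraints. The algorithm knows $k$ but not $H$, which an adaptive adversary may choose in hindsight. Our upper bounds need only this promise. In our lower bounds the optimal solution itself has treewidth at most $k$.

To **join** $v$ to a set $Z$ is to add all missing edges between $v$ and $Z\setminus\{v\}$. We write $\log$ for $\log_2$ and assume $1\le k<n$.

### 1.3 Our Results

In Section 2 we show how to maintain, online, a fractional description of the separators of $H$. Both of our algorithms round this description.

In Section 3 we prove our main result, Theorem 1. For fixed $k\ge2$ and $\varepsilon>0$, the optimal ratio against an adaptive adversary is $\Omega(n^{1-1/k})$ and $O(n^{1-1/k+\varepsilon})$. Thus the ratio is already polynomial at treewidth 2, and its exponent is below 1 for every fixed treewidth.

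In Section 4 we consider oblivious adversaries. Subsection 4.1 gives an $O(k^2\log^3n)$-competitive algorithm, so at treewidth 2 the two adversaries are exponentially far apart. Subsection 4.2 gives a lower bound of $n/2^{O(\sqrt{\log n\log\log n})}$ for general graphs, which matches the $O(n)$ bound of [2] in the exponent. Neither of our lower bounds restricts the algorithm's running time.

## 2 Fractional Labelings

We first observe that it is enough to count edges.

**Lemma 1** *Let $\rho(n)\ge k$ be nondecreasing. Suppose that for every $n$ there is an algorithm for treewidth at most $k$ that builds at most $n\rho(n)$ edges, either deterministically or in expectation against an oblivious adversary. Then there is an $O(\rho(n))$-competitive algorithm of the same kind.*

*Proof* Ignore constraints with fewer than two vertices, and let $q$ be the number of vertices that have appeared in a constraint. Then $\mathrm{OPT}\ge q/2$. Run the given algorithm on $n'$ placeholders, assigning them to vertices as these appear; if $n'\le k$, use a clique instead. When the placeholders run out, keep the old edges and restart with $n'$ doubled, but capped at $n$. Deleting vertices and adding isolated ones does not increase treewidth, so each run satisfies the promise. The values of $n'$ sum to $O(q)$. □

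A **$(\kappa,\ell)$-labeling** of $H$ gives each vertex $v$ a family $\mathcal L(v)$ of at most $\ell$ subsets of $V$, each of size $\kappa$, with the following property. For all $u$ and $v$, possibly equal, some $K\in\mathcal L(u)\cap\mathcal L(v)$ meets every connected set of $H$ that contains $u$ and $v$.

**Lemma 2** *Let $h=\lfloor\log n\rfloor+1$. A graph of treewidth at most $k$ has a $(k+1,h)$-labeling and a $(k,(k+1)h)$-labeling.*

*Proof* The graph has a tree decomposition $T$ with $n-k$ nodes in which every bag has $k+1$ vertices and adjacent bags share exactly $k$ vertices [5]. Arrange the nodes in a hierarchy by taking a centroid of $T$ as the root and recursing on the components that remain. Each node has at most $h$ ancestors, counting itself. The lowest common ancestor of two nodes lies on the path between them in $T$.

For each vertex $v$, fix a node $t(v)$ whose bag contains $v$. Given $u$ and $v$, let $c$ be the lowest common ancestor of $t(u)$ and $t(v)$. If $t(u)=t(v)$, let $K$ be a $k$-subset of the bag of $c$ that contains $u$. Otherwise, let $K$ be the intersection of the bag of $c$ with an adjacent bag on the path from $t(u)$ to $t(v)$. This set separates the two sides of the corresponding edge of $T$. In both cases $K$ meets every connected set containing $u$ and $v$.

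We may therefore take $\mathcal L(v)$ to be either the bags of the ancestors of $t(v)$, or all $k$-subsets of those bags. □

A set $K$ is **alive** for the pair $(u,v)$ if it meets every constraint so far that contains both $u$ and $v$. Otherwise it is **dead** for that pair, and it stays dead. We maintain a weight $x_v(K)$ for each vertex $v$ and each $\kappa$-set $K$, and write $\|x_v\|=\sum_Kx_v(K)$.

**Lemma 3** *Suppose that a graph with a $(\kappa,\ell)$-labeling satisfies all the constraints. Let $M=\binom n\kappa$, $\Lambda_0=4\ell\log(2M)$ and $\Lambda=\Lambda_0\ln(3n)$. A deterministic algorithm maintains nondecreasing weights such that, initially and after each round,*

$$\sum_{K\text{ alive for }(u,v)}\min\{x_u(K),x_v(K)\}\ \ge\ 1\qquad\text{for all }u,v. \tag{1}$$

*It updates the weights at most $n\Lambda_0$ times. At all times $\sum_v\|x_v\|\le2n\Lambda_0$, and $\|x_v\|\le\Lambda$ for every $v$.*

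*Proof* Start with all weights equal to $1/M$, and define the price of $v$ as $c_v=\exp(\|x_v\|/\Lambda_0)$. While some pair $(u,v)$ violates (1), make the following update. For each $K$ alive for $(u,v)$, choose $w\in\{u,v\}$ with the smaller $x_w(K)$ and multiply that weight by $1+1/c_w$, using the prices from before the update.

Consider the potential $\Phi=\sum_vc_v$. The weights multiplied in an update sum to less than 1. So if $\|x_w\|$ grows by $\Delta_w$, then $\sum_wc_w\Delta_w<1$. Since $e^t-1\le2t$ on $[0,1]$, the potential grows by at most $2/\Lambda_0$.

Now fix the labeling. Some set in $\mathcal L(u)\cap\mathcal L(v)$ is alive for $(u,v)$, so each update multiplies a weight $x_w(K)$ with $K\in\mathcal L(w)$. No weight reaches 2, prices never fall, and $1+1/c\ge2^{1/c}$ for $c\ge1$. Hence $x_w(K)$ has been multiplied at most $c_w\log(2M)$ times, where $c_w$ is the current price. The number of updates so far is therefore at most $\ell\log(2M)\,\Phi=\Lambda_0\Phi/4$.

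It follows that $\Phi\le ne^{1/4}+\Phi/2$, so $\Phi\le3n$. This bounds the number of updates and each $\|x_v\|$. The total weight starts at $n$ and grows by less than 1 per update. □

## 3 Adaptive Adversaries

**Theorem 1** *Fix $k\ge2$ and $\varepsilon>0$. When the underlying graph has treewidth at most $k$, the optimal competitive ratio for the **Online Uniform Cost Network Construction** problem against an adaptive adversary is $\Omega(n^{1-1/k})$ and $O(n^{1-1/k+\varepsilon})$. The upper bound is attained by a deterministic algorithm. There is also a randomized polynomial time algorithm that builds $O(n^{2-1/k+\varepsilon})$ edges in expectation against every adaptive adversary.*

*Proof (lower bound)* Fix a set $Q$ of $\lceil n/2\rceil$ vertices, and let $d=|Q|n^{-1/k}$. While some $v\notin Q$ has fewer than $d$ neighbors in $Q$, the adversary presents $v$ together with its non-neighbors in $Q$. This forces a new edge from $v$ to $Q$. The algorithm thus builds at least $\lfloor n/2\rfloor d=\Omega(n^{2-1/k})$ edges in every run.

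Let $T_v$ be the part of $Q$ omitted from the last constraint for $v$, or $\emptyset$ if there was no such constraint. Earlier constraints for $v$ omit subsets of $T_v$. A random $k$-subset of $Q$ lies inside $T_v$ with probability at most $(d/|Q|)^k=1/n$. So some $k$-set $K\subseteq Q$ lies inside no $T_v$, and it meets every constraint.

Let $H$ consist of all edges with an endpoint in $K$. It satisfies the constraints, has treewidth $k$, and has fewer than $kn$ edges. The adversary finishes by presenting each edge of $H$ as a constraint, which makes $H$ optimal. □

The rest of this section proves the upper bound. The idea is that one vertex's failure is informative for many others. Suppose $v$ is joined to $D$ out of $s$ plausible vertices. Its neighborhood then contains about a $(D/s)^k$ fraction of the candidate separators among them. If a constraint $S$ of size about $s$ later isolates $v$, those candidates die for all the roughly $s^2$ pairs in $S$. There are $n^2$ pairs in all, so we expect about $n^2s^{k-2}/D^k$ such failures. For $D=n^{1-1/k}$ this is at most $n$, and each failure costs about $D$ new edges.

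There are three obstacles. Different pairs may favor different candidates; the minimum in (1) will limit this. Different failures may eliminate the same candidates; we prevent this by reserving weight in advance. Finally, $S$ may meet the candidates outside the $s$ plausible vertices; in that case we move to a larger scale $s$.

### 3.1 Sampling Separators

The next lemma concentrates a distribution on few vertices, apart from a remainder that is thinly spread. For a function $\phi$ we write $\mu(\phi)=\sum_K\mu(K)\phi(K)$.

**Lemma 4** *Let $\mu$ be a probability distribution on the $k$-subsets of $V$, let $D$ be a positive integer, and let $\sigma\ge D$. A randomized procedure finds a set $N$ of at most $kD$ vertices and a function $g\ge0$ such that $\nu=g\mu$ is a probability distribution and*

(a) *$\sum_{K\ni z}\nu(K)\le k/\sigma$ for every $z\notin N$.*

*For any fixed family $\mathcal F$ of $[0,1]$-valued functions and any $\xi>0$, the following also hold, except with probability $kn^{-9}+2k|\mathcal F|\exp(-2D\xi^2/k^2)$:*

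(b) *$g(K)\le(10\sigma\log n/D)^k$ for every $K$;*

(c) *$|\nu(\phi)-\mu(\phi)|\le\xi$ for every $\phi\in\mathcal F$.*

*Proof* Start with $\nu=\mu$, with $N=\emptyset$, and with all sets active. Perform the following stage $k$ times.

While there is a vertex $z\notin N$ such that the active sets containing $z$ and not yet grouped in this stage have measure more than $1/\sigma$, make those sets a group with leader $z$. The sets left ungrouped become inactive and keep their measure. Let $m\le 1$ be the total measure of the groups. If $m>0$, draw $D$ groups independently, with probabilities proportional to their measures. If a group of measure $p$ is drawn $X$ times, multiply $\nu$ on it by $X/\mathbb E X=Xm/(Dp)$. Add its leader to $N$ if $X>0$, and otherwise make its sets inactive. The total measure is unchanged.

After stage $i$, every active set has at least $i$ vertices in $N$. So at the end, a set of positive measure that contains some $z\notin N$ was left ungrouped in some stage. Each stage leaves ungrouped a measure of at most $1/\sigma$ on sets containing $z$. This proves (a).

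For (b), each group has $\mathbb EX\ge D/\sigma$. The Chernoff bound gives $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EX$. Hence a multiplier exceeds $10\sigma\log n/D$ with probability at most $n^{-10}$, and there are at most $n$ groups per stage.

For (c), the contribution of the groups to $\nu(\phi)$ after a stage is an average of $D$ independent variables in $[0,1]$. Its mean is their contribution before the stage. By Hoeffding's inequality, the stage changes $\nu(\phi)$ by more than $\xi/k$ with probability at most $2\exp(-2D\xi^2/k^2)$. □

### 3.2 The Algorithm

Fix an integer $J>1/\varepsilon$ and assume that $n$ is large. The notation $\tilde O$ hides powers of $\log n$ that depend only on $k$ and $J$. We run Lemma 3 with $\kappa=k$ and $\ell=(k+1)h$, so $\Lambda=\tilde O(1)$. Set

$$\Gamma=\lceil n^{1/J}\rceil,\qquad D=\Gamma\lceil n^{1-1/k}\rceil,\qquad s_j=D\Gamma^j,\qquad R_j=\Big(\frac{10s_{j+1}\log n}{D}\Big)^k,\qquad L=6J\ln n,$$

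$$\delta_0=\frac1{4k\Lambda},\qquad\eta_j=\frac{\delta_j^2}{10},\qquad C_j=\frac{\Lambda^2}{\eta_j},\qquad\delta_{j+1}=\frac{\eta_j}{kC_j}.$$

For $j\le J$, each of $1/\delta_j$, $1/\eta_j$ and $C_j$ is $\tilde O(1)$.

**Background edges.** Let $y(v,z)=\sum_{K\ni z}x_v(K)$, and extend $y$ to sets in either argument by summation. Thus $y(v,V)\le k\Lambda$. Whenever $y(v,z)$ grows by $\Delta$, including its initial growth from 0, we join $v$ to $z$ with probability $1-e^{-D\Delta}$, using a fresh coin.

**Credit.** Each ordered pair $e=(u,u')\in V^2$ has $\min\{x_u(K),x_{u'}(K)\}$ units of credit on each set $K$. Credit is either **free**, **reserved** or **spent**, and new credit is free. Reservations are made by the tests described below. When a test is discarded, the credit it reserved from $e$ on $K$ becomes spent if $K$ is dead for $e$, and free otherwise.

**Probes.** A level-$j$ **probe** is a function $\pi:V\to[0,1/s_j]$ with $\pi(V)\le1$. For $e=(u,u')$ we write $\pi(e)=\pi(u)\pi(u')$. Every vertex holds one probe at each level $0,\dots,J$, and one test at each level below $J$. Every pair has a **load** $t_j(e)$ at each level $j<J$, initially $R_j/s_j^2$.

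To **install** $\pi$ at level $j$ of $v$, we first replace the old probe by $\pi$. If $j<J$, we then add $\pi(e)$ to every $t_j(e)$, define the **quotas**

$$\theta_\pi(e)=\frac{\pi(e)}{L\,t_j(e)},$$

and call Test$(v,j)$. The quotas of a probe never change afterwards.

To **refresh** $v$, we join it to the fewer than $D$ vertices $z$ with $y(v,z)>k\Lambda/D$. We then install at level 0 the probe that is zero on those vertices and equals $y(v,z)/(k\Lambda)$ elsewhere.

---

**Procedure Test$(v,j)$**, where $\pi$ is the level-$j$ probe of $v$

1. Discard the current level-$j$ test of $v$, if there is one.
2. For each pair $e$, choose amounts $f^0_e(K)$ of its free credit on alive sets, with total $1/2$.
3. Choose a probability distribution $\mu\ge\Lambda^{-1}\sum_u\pi(u)x_u$. Let $f_e(K)=f_e^0(K)$ if $f_e^0(K)\le C_j\mu(K)$, and let $f_e(K)=0$ otherwise.
4. Apply Lemma 4 to $\mu$ with $\sigma=s_{j+1}$, obtaining $N$ and $g$. Join $v$ to $N$.
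5. The new test reserves $\theta_\pi(e)g(K)f_e(K)$ from each pair $e$ on each set $K$.
6. Install at level $j+1$ of $v$ the probe that is zero on $N$ and equals $\frac1k\sum_{K\ni z}g(K)\mu(K)$ at each $z\notin N$.

---

The function in step 6 is a level-$(j+1)$ probe by Lemma 4(a).

---

**Algorithm 1** Network construction against an adaptive adversary

1. Add the initial background edges and refresh every vertex.
2. For each constraint $S$:
   - Update the weights and add background edges.
   - Refresh each $v$ for which $y(v,V)$ has grown by at least $1/4$ since its last refresh.
   - While $G[S]$ is disconnected, make the following **repair**. Let $A$ be a smallest component of $G[S]$, let $B=S\setminus A$, and pick $v\in A$. Let $j$ be the largest level at which the probe $\pi$ of $v$ has $\pi(B)\ge\delta_j$. Call Test$(v,j)$.

---

If a step cannot be carried out, or if $n^2$ repairs have been made, the algorithm **gives up** and builds the complete graph. Hence it always satisfies the constraints. It uses $n^{O(k)}$ operations on real numbers per round.

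### 3.3 Analysis

Let $P_j$ be the number of probes installed at level $j$, and let $F_j$ be the number of repairs made at level $j$. Then

$$P_0\le n(1+4k\Lambda),\qquad P_{j+1}\le P_j+F_j. \tag{2}$$

In particular, $P_j\le P_0+n^2<n^3$.

Set $\beta=4\ln n/D$ and $a=2\beta n$. Since $k\ge2$, we have $D^2\ge n\Gamma^2$, and so $a\le8D\ln n/\Gamma^2\le D$. We call a run **good** if it has the following two properties.

(G1) Once the background edges of a round have been added, any two disjoint sets $A,B$ with no edge between them satisfy $y(A,B)\le\beta(|A|+|B|)$.

(G2) Every level-$j$ test has $g\le R_j$, and for every pair $e$ and every set $A$ with $|A|\le a$,

$$\Big|\sum_{K\cap A=\emptyset}g(K)f_e(K)-\sum_{K\cap A=\emptyset}f_e(K)\Big|\le\eta_j.$$

**Lemma 5** *Against any adaptive adversary, the run is good with probability $1-O(n^{-6})$.*

*Proof* Fix disjoint nonempty sets $A$ and $B$ with $|A|+|B|=m$. Consider the process that equals $e^{Dy(A,B)}$ until a background coin for a pair in $A\times B$ succeeds, and equals 0 afterwards. However the increments are chosen, this is a nonnegative martingale starting at 1. It therefore reaches $n^{4m}$ with probability at most $n^{-4m}$. There are at most $(2n)^m$ choices of $(A,B)$, so (G1) fails with probability at most $\sum_{m\ge2}(2/n^3)^m=O(n^{-6})$.

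For (G2), condition on the history before step 4 of a test. Apply Lemma 4 with $\xi=\eta_j/C_j$ to the functions

$$\phi_{e,A}(K)=\frac{f_e(K)\,\mathbf 1[K\cap A=\emptyset]}{C_j\,\mu(K)},\qquad |A|\le a,$$

where $0/0=0$. By step 3 they take values in $[0,1]$. There are at most $n^2(n+1)^a$ of them, and the logarithm of this number is $o(D\xi^2)$ by the bound on $a$. Since $D\xi^2$ is polynomially large, the test fails with probability $O(n^{-9})$. There are at most $Jn^3$ tests. □

From now on we consider a good run. We first show that every step can be carried out.

**Lemma 6** *There is always enough free credit for steps 2 and 5.*

*Proof* Since $\pi(e)\le1/s_j^2$ and $t_j(e)\ge R_j/s_j^2$, we have $\theta_\pi(e)\le1/R_j$. So step 5 reserves at most $f_e(K)$, which is free.

By (G2) with $A=\emptyset$, a test reserves at most $\theta_\pi(e)(1/2+\eta_j)\le\theta_\pi(e)$ in total from $e$. Each probe has at most one test at a time. The quantity $L\theta_\pi(e)$ is an increment of $t_j(e)$ divided by its new value, and no increment exceeds the initial load. Thus the quotas for $e$ of all level-$j$ probes ever installed sum to at most $\ln(1+P_j)/L\le1/(2J)$.

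It follows that at most $1/2$ of the credit of $e$ is reserved at any time. By (1), the pair has credit at least 1 on alive sets, and none of that credit is spent. □

**Lemma 7** *In each repair the level $j$ exists and is less than $J$. Moreover $|A|\le a$, and every probe $\pi$ satisfies*

$$\sum_{u\in B}\pi(u)\,y(u,A)\le2\beta. \tag{3}$$

*Proof* Since $|A|\le|B|$, property (G1) gives $y(B,A)\le2\beta|B|$. So some $u\in B$ has $y(u,A)\le2\beta\le1/2$. Let $w\in A$. Every set alive for $(u,w)$ meets $A$ or $B$, so (1) gives $y(u,A)+y(w,B)\ge1$. Hence $y(w,B)\ge1/2$ for every $w\in A$. By (G1) again, $|A|/2\le y(A,B)\le\beta n$, which proves $|A|\le a$.

At the last refresh of $v$ we had $y(v,B)\ge1/4$, and no vertex joined to $v$ is in $B$. So the level-0 probe of $v$ gives $B$ weight at least $\delta_0$. A level-$J$ probe has total weight at most $n/s_J\le1/D<\delta_J$. Thus $0\le j<J$.

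Finally, let $B'$ consist of the $\min\{D,|B|\}$ vertices $u\in B$ with the largest $y(u,A)$. A probe has entries at most $1/D$ and total weight at most 1. The left side of (3) is therefore at most $y(B',A)/D\le\beta(D+a)/D\le2\beta$. □

The next lemma is the heart of the proof: every repair spends credit.

**Lemma 8** *Consider a repair at level $j$. Let $\pi$ be the level-$j$ probe of $v$, and let $g$ and $f_e$ belong to the test that is being discarded at that level. Then*

$$\sum_{e\in B^2}\pi(e)\sum_{K\cap S=\emptyset}g(K)f_e(K)\ \ge\ \eta_j.$$

*Proof* Let $f_e^0$, $\mu$ and $N$ also belong to the discarded test. We start from

$$\sum_{e\in B^2}\pi(e)\sum_Kf^0_e(K)=\frac{\pi(B)^2}{2}\ge5\eta_j$$

and make four changes, each of which loses at most $\eta_j$.

First, replace $f_e^0$ by $f_e$. In this step $x$ denotes the weights at the time the test was made, and $\bar x=\sum_u\pi(u)x_u\le\Lambda\mu$. For $e=(u,u')$ we have $f^0_e(K)\le x_u(K)$, and this amount is removed only if $x_{u'}(K)>C_j\mu(K)$. By Markov's inequality, such vertices $u'$ have total $\pi$-weight at most $\Lambda/C_j$. The loss is at most

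$$\sum_K\bar x(K)\,\frac{\Lambda}{C_j}\le\frac{\Lambda^2}{C_j}=\eta_j.$$

Second, drop the sets $K$ that meet $A$. Weights never decrease, so a pair $(u,u')$ loses at most the current value of $y(u,A)$. By (3), the total loss is at most $2\beta\le\eta_j$.

Third, insert the factor $g(K)$. Since $|A|\le a$ and $\sum_e\pi(e)\le1$, property (G2) bounds the loss by $\eta_j$.

Fourth, drop the sets that meet $B$. Let $\pi'$ be the level-$(j+1)$ probe of $v$, which this test installed. Since $v$ is joined to $N$, the sets $N$ and $B$ are disjoint. Using $f_e\le C_j\mu$, the loss is at most

$$C_j\sum_{z\in B}\sum_{K\ni z}g(K)\mu(K)=kC_j\,\pi'(B).$$

By the maximality of $j$, this is less than $kC_j\delta_{j+1}=\eta_j$. □

*Proof of Theorem 1 (upper bound)* In Lemma 8, a set $K$ disjoint from $S$ is dead for every $e\in B^2$. So the repair spends the credit $\theta_\pi(e)g(K)f_e(K)$. Value each unit of the credit of $e$ at the final load $t_j(e)$, for which $t_j(e)\theta_\pi(e)\ge\pi(e)/L$. Then every level-$j$ repair spends credit of value at least $\eta_j/L$. No pair ever has more than $\Lambda$ units of credit, spent credit included. Therefore

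$$F_j\ \le\ \frac{L\Lambda}{\eta_j}\sum_et_j(e)\ \le\ \frac{L\Lambda}{\eta_j}\Big(\frac{n^2R_j}{s_j^2}+P_j\Big).$$

If $F_j>0$, then some level-$j$ probe has total weight at least $\delta_j$, so $s_j\le n/\delta_j$. Since $k\ge2$,

$$\frac{n^2R_j}{s_j^2}=(10\log n)^k\,n^2s_j^{k-2}\Big(\frac\Gamma D\Big)^k\le(10\log n)^k\,n^2\Big(\frac n{\delta_j}\Big)^{k-2}n^{1-k}=\tilde O(n).$$

By (2) and induction on $j$, every $P_j$ and $F_j$ is $\tilde O(n)$. Together with Lemmas 6 and 7, this shows that a good run never gives up.

Each refresh or test adds at most $kD$ edges. The expected number of background edges is at most $nk\Lambda D$. By Lemma 5, runs that are not good contribute $o(1)$ to the expected cost. So the expected number of edges is $\tilde O(nD)=O(n^{2-1/k+\varepsilon})$.

To obtain a deterministic algorithm we use the argument of Ben-David et al. [4]. Repeated constraints can be ignored, so the problem is a finite game of perfect information in which the adversary must keep the treewidth promise. Suppose no deterministic algorithm guarantees the bound just proved. Then some adversary strategy forces more edges in every play, and hence in every run of Algorithm 1. This contradicts the bound on the expectation. Lemma 1 now gives the competitive ratio. □

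## 4 Oblivious Adversaries

### 4.1 Bounded Treewidth

Against an oblivious adversary the weights can be rounded directly, provided all vertices share their random thresholds.

**Theorem 2** *When the underlying graph has treewidth at most $k$, there is a randomized $O(k^2\log^3n)$-competitive algorithm for the **Online Uniform Cost Network Construction** problem against an oblivious adversary, for any number of constraints. It uses $n^{O(k)}$ operations per round.*

*Proof* Run Lemma 3 with $\kappa=k+1$ and $\ell=h$, so that $\Lambda_0=O(k\log^2n)$. Give each set $K$ an independent exponential threshold $\tau_K$ of rate $8\ln n$. Join $v$ to $K$ as soon as $x_v(K)\ge\tau_K$. The expected number of edges built in this way is at most

$$8(k+1)\ln n\sum_v\|x_v\|=O(nk^2\log^3n).$$

If a constraint is still unsatisfied, build the complete graph.

Two vertices $u,v$ of the current constraint $S$ are connected in $G[S]$ if both are joined to a set that is alive for $(u,v)$, because that set meets $S$. The weights and the alive sets do not depend on the thresholds. So by (1), for a fixed pair and round, no such set exists with probability at most $n^{-8}$.

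The rounds fall into at most $n\Lambda_0+1=O(n^3)$ intervals on which the end-of-round weights are constant. A set that is alive at the end of an interval is alive throughout it, so we need only check the last round of each interval. The complete graph is therefore built with probability $O(n^{-3})$. Lemma 1 completes the proof. □

### 4.2 General Graphs

We now show that without a restriction on the underlying graph, randomization cannot improve the exponent.

Let $n$ be large and let $m=\lceil\sqrt{\log n/\log\log n}\,\rceil$. Choose a prime $p$ between $\frac12(n/2)^{1/m}$ and $(n/2)^{1/m}$, and let $\mathbb F=\mathbb F_p$. In this subsection, set

$$N=p^m,\qquad s=\lceil\log N\rceil,\qquad d=\Big\lfloor\frac p{4s\log p}\Big\rfloor\ge1.$$

Then $n/2^{m+1}\le N\le n/2$. We use two disjoint sets of $N$ vertices. One is identified with $\mathbb F^m$, and the other is called $Y$.

A **curve** is a map $\gamma:\mathbb F\to\mathbb F^s$ whose coordinates are polynomials of degree at most $d$. Given a coloring $\chi:\mathbb F^m\times\mathbb F^s\to Y$, vectors $w,u\in\mathbb F^m$ with $u\ne0$, and a set $T\subseteq Y$, define

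$$E(w,u,T)=\{\gamma(0):\ \gamma\text{ is a curve and }\chi(w+tu,\gamma(t))\in T\text{ for all }t\ne0\}.$$

The following lemma says that even a quarter of all the colors accounts for at most half of the possible values at $w$. Its proof uses interpolation in the manner of the list decoding algorithms of [15, 16].

**Lemma 9** *There is a coloring $\chi$ such that $|E(w,u,T)|\le p^s/2$ for all $w$, all $u\neq 0$, and all $T$ with $|T|\le N/4$.*

*Proof* The polynomials of total degree at most $s$ in $s$ variables form a space of dimension $I=\binom{2s}s\ge N$. Call a family of $I$ curves **independent** if no nonzero polynomial in this space vanishes at all of their values at 0.

We claim that an independent family passes through at least $I(p-1)/2$ distinct points $(t,\gamma(t))$ with $t\ne0$. Suppose not. By counting coefficients, some nonzero polynomial $Q(t,Z)$, of degree less than $(p-1)/2$ in $t$ and total degree at most $s$ in $Z$, vanishes at all these points. After dividing by a power of $t$, we may assume that $Q(0,Z)$ is a nonzero polynomial. For each curve in the family, $Q(t,\gamma(t))$ has $p-1$ roots and degree less than $(p-1)/2+ds\le p-1$. It is therefore identically zero, so $Q(0,\gamma(0))=0$. This contradicts independence.

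By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $s$ has at most $sp^{s-1}\le p^s/2$ zeros. So if $|E(w,u,T)|>p^s/2$, the evaluations at points of $E(w,u,T)$ span the dual of our space. A basis among them gives an independent family with $\chi(w+tu,\gamma(t))\in T$ for all its curves $\gamma$ and all $t\ne0$.

Choose $\chi$ uniformly at random. By the claim, for a fixed independent family and fixed $(w,u,T)$, this event has probability at most $4^{-I(p-1)/2}$. There are at most $N^22^N\le2^{3I}$ triples and at most $p^{s(d+1)I}\le2^{pI/2}$ families. The total probability is at most $2^{I(4-p/2)}<1$. □

**Theorem 3** *Every randomized algorithm for the **Online Uniform Cost Network Construction** problem on $n$ nodes has competitive ratio at least $n/2^{O(\sqrt{\log n\log\log n})}$ against an oblivious adversary.*

*Proof* We first fix a sparse graph on each of the two vertex sets.

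On $Y$, take a graph $X$ with $O(N)$ edges that has an edge between any two disjoint sets of size at least $N/8$. Choosing $200N$ random pairs produces such a graph with positive probability, since $3^N(1-1/64)^{200N}<1$.

After deleting any set of at most $N/8$ vertices, $X$ still has a component of size at least $3N/4$. Indeed, if all components had size less than $N/8$, we could group them into two sets of size at least $N/8$ with no edge between them. So some component has size at least $N/8$, and the other components together have size less than $N/8$.

On $\mathbb F^m$, take the Hamming graph, in which two points are adjacent if they differ in exactly one coordinate. It has $O(Nmp)$ edges. For $u\ne0$, define the **window**

$$A(w,u)=\{w+(tu_1,\dots,tu_i,u_{i+1},\dots,u_m):\ t\ne0,\ 0\le i\le m\}.$$

It contains $w+tu$ for every $t\ne0$. It is connected in the Hamming graph, because increasing $i$ walks from $w+u$ to $w+tu$.

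The window consists of the points $w+\Omega u$, where $\Omega$ ranges over a fixed set of at most $mp$ invertible matrices. Hence it meets $A(w,u')$ for at most $(mp)^2$ vectors $u'$, and these do not depend on $w$. Choosing greedily, we obtain a set $U$ of at least $(N-1)/(mp)^2$ nonzero vectors whose windows at any one point $w$ are pairwise disjoint.

*The constraints.* Fix $\chi$ as in Lemma 9. Let $f:\mathbb F^m\to\mathbb F^s$ be uniformly random among the maps whose coordinates are polynomials of degree at most $\lfloor d/m\rfloor$ in each variable. List the points of $\{0,\dots,\lfloor d/m\rfloor\}^m$ as $w_1,\dots,w_b$, where $(d/m)^m\le b\le N$. By interpolation, the values $f(w_1),\dots,f(w_b)$ are independent and uniform.

There are $b$ phases. In phase $i$ the adversary presents, in a fixed order, every set $A(w_i,u)\cup B$ such that $u\in U$, the set $B\subseteq Y$ is connected in $X$, and

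$$f(w_i)\notin E(w_i,u,Y\setminus B).$$

These constraints depend on $f$ only through $f(w_i)$.

*The optimal cost.* Let $H$ consist of $X$, the Hamming graph, and an edge from each $x\in\mathbb F^m$ to $\chi(x,f(x))$. Consider a constraint $A(w_i,u)\cup B$. The map $t\mapsto f(w_i+tu)$ is a curve whose value at 0 is outside $E(w_i,u,Y\setminus B)$. So some point $x=w_i+tu$ with $t\ne0$ has $\chi(x,f(x))\in B$. This gives an edge of $H$ between the connected sets $A(w_i,u)$ and $B$. Thus $H$ satisfies every constraint, and $\mathrm{OPT}=O(Nmp)$.

*The algorithm's cost.* Suppose the algorithm has at most $|U|N/16$ edges at the start of phase $i$. Then at least half of the windows $A(w_i,u)$ with $u\in U$ have at most $N/8$ neighbors in $Y$. For each such window, choose a set $B$ of at least $3N/4$ non-neighbors that is connected in $X$.

The algorithm's graph at this moment is independent of $f(w_i)$. By Lemma 9, the set $A(w_i,u)\cup B$ is presented with probability at least $1/2$, and it then forces a new edge between the window and $Y$. The windows are disjoint, so the phase adds at least $|U|/4$ edges in expectation.

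If the final number of edges exceeds $|U|N/16$ with probability at least $1/2$, its expectation is at least $|U|N/32$. Otherwise each phase begins with at most $|U|N/16$ edges with probability at least $1/2$, and the expectation is at least $|U|b/8$. In either case, some fixed $f$ gives expected cost at least $|U|b/32$. The competitive ratio is therefore

$$\Omega\Big(\frac b{(mp)^3}\Big)=\Omega\Big(\frac{N}{(8ms\log p)^m\,(mp)^3}\Big)=\frac n{2^{O(\sqrt{\log n\log\log n})}}.\qquad\square$$

**Corollary 1** *Against an oblivious adversary, the competitive ratio is at least $k^{1-o(1)}$ when the underlying graph has treewidth at most $k$. It is at least $(\log r)^{1-o(1)}$ when the adversary may present $r\le2^n$ constraints.*

*Proof* Apply Theorem 3 to $k+1$ of the vertices, or to $\lfloor\log r\rfloor$ of them. Every graph on $k+1$ vertices has treewidth at most $k$, and a set of $\lfloor\log r\rfloor$ vertices has at most $r$ distinct subsets. □

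In particular, the $O(n^{2/3}\log^{2/3}n)$ bound of [2] cannot be extended to an unrestricted number of constraints.

## 5 Discussion and Open Problems

Several gaps remain. Theorem 1 determines the exponent against an adaptive adversary, but we do not know whether its factor $n^\varepsilon$ can be removed, or whether a deterministic polynomial time algorithm attains the bound. Its proof uses $k\ge2$, and we have not addressed the exact ratio for trees. Against an oblivious adversary, the ratio for treewidth $k$ lies between $k^{1-o(1)}$ and $O(k^2\log^3n)$, and it would be interesting to find the right power of $k$.

Another natural case is that of planar underlying graphs. The graph in our lower bound for $k=2$ is planar, so the adaptive ratio is $\Omega(\sqrt n)$. Our algorithm relies on separators of constant size, and we do not know whether a ratio of $O(n^{1-\varepsilon})$ is possible for planar graphs.

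## References

1. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: A general approach to online network optimization problems. ACM Transactions on Algorithms **2**(4), 640–660 (2006)
2. Angluin, D., Aspnes, J., Reyzin, L.: Network construction with subgraph connectivity constraints. Journal of Combinatorial Optimization **29**(2), 418–432 (2015)
3. Azar, Y., Bhaskar, U., Fleischer, L., Panigrahi, D.: Online mixed packing and covering. In: SODA, pp. 85–100 (2013)
4. Ben-David, S., Borodin, A., Karp, R., Tardos, G., Wigderson, A.: On the power of randomization in on-line algorithms. Algorithmica **11**(1), 2–14 (1994)
5. Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. **25**(6), 1305–1317 (1996)
6. Chockler, G., Melamed, R., Tock, Y., Vitenberg, R.: Constructing scalable overlays for pub-sub with many topics. In: PODC, pp. 109–118 (2007)
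7. Cohen, E., Halperin, E., Kaplan, H., Zwick, U.: Reachability and distance queries via 2-hop labels. SIAM J. Comput. **32**(5), 1338–1355 (2003)
8. Doron-Arad, I., Naor, J.: A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183 (2026)
9. Gavoille, C., Peleg, D., Pérennes, S., Raz, R.: Distance labeling in graphs. J. Algorithms **53**(1), 85–112 (2004)
10. Hoppenworth, G., Long, Y., Mahabadi, S., Tarnawski, J.: Hardness of online directed Steiner network. arXiv:2609.22605 (2026)
11. Huang, Y., Janardhanan, M.V., Reyzin, L.: Network construction with ordered constraints. arXiv:1702.07292 (2017)
12. Jansson, J., Levcopoulos, C., Lingas, A.: Online and approximate network construction from bounded connectivity constraints. In: CIAC (2021)
13. Korach, E., Stern, M.: The clustering matroid and the optimal clustering tree. Mathematical Programming **98**(1–3), 385–414 (2003)
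14. Levin, R.: An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610 (2026)
15. Parvaresh, F., Vardy, A.: Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In: FOCS, pp. 285–294 (2005)
16. Sudan, M.: Decoding of Reed Solomon codes beyond the error-correction bound. J. Complexity **13**(1), 180–193 (1997)
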